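# Approximate Locality of Lovász–Schrijver LP Relaxations of Bounded-Degree Vertex Cover, Max Cut and Max CSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much the Lovász–Schrijver (LS) linear programming hierarchy gains from constraints that are not local.

After $k$ rounds, LS enforces all valid inequalities on $k$ variables, together with others of unbounded support. Schoenebeck, Trevisan and Tulsiani prove that, on certain locally sparse graphs of large girth, linearly many rounds give essentially no improvement for Vertex Cover or Max Cut.

We characterize the hierarchy, up to an error $\varepsilon$ and a constant factor in the number of rounds, on *every* bounded-degree instance of Vertex Cover, Max Cut and Max CSP (the last in the inequality form of its basic LP). There is a constant $C$, depending only on $\varepsilon$ and on the degree, arity and alphabet size, such that every point that survives $C$ rounds and satisfies the local constraints on $Ck$ variables is $\varepsilon$-close, in each coordinate, to a point that survives $k$ rounds.

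It follows that, on these instances, a linear program of size $2^{O(k)}n$ is as strong as $k$ rounds up to error $\varepsilon$. It also follows that, for every Max CSP in this formulation, every integrality gap of the basic LP persists up to $\varepsilon$ for $\Omega(n)$ rounds.

## 1 Introduction

The operator $N$ of Lovász and Schrijver [LS91] maps a relaxation $P\subseteq[0,1]^n$ of a 0/1 program to a tighter relaxation $N(P)$. Its $k$-th iterate $N^k(P)$ has a description of size $n^{O(k)}$. Every point of $N^k(P)$ is *locally integral*: on any $k$ variables it is an average of integral solutions. The hierarchy also derives inequalities of large support. For Vertex Cover, one round already gives all odd cycle inequalities.

For this reason, lower bounds for local constraints and for LS have had separate proofs. Arora, Bollobás, Lovász and Tourlakis [ABLT06] show that the Vertex Cover gap $2-\varepsilon$ withstands all valid inequalities on $\Omega_\varepsilon(n)$ variables, but their bound for LS is $\Omega_\varepsilon(\log n)$ rounds. Fernandez de la Vega and Kenyon-Mathieu [FK07] obtain the Max Cut gap $\frac12+\varepsilon$ for any constant number of rounds. Schoenebeck, Trevisan and Tulsiani [STT07] reach $\Omega_\varepsilon(n)$ rounds for both problems. Their induction needs large girth, and it needs every small subgraph to have barely more edges than vertices.

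On those graphs, then, the global constraints are worth almost nothing. We ask whether this is a property of those graphs or of the hierarchy. *On an arbitrary bounded-degree instance, what do $k$ rounds enforce beyond local integrality?*

### Our Result

We show that, approximately, they enforce only what a constant number of rounds already enforces. Let $L^K$ be the relaxation that requires local integrality on sets of size $K$. For Vertex Cover, Max Cut and Max CSP on bounded-degree instances we prove

$$N^{O(k)}(P)\ \subseteq\ L^{Ck}\cap N^{C}(P)\ \subseteq_\varepsilon\ N^k(P).$$

Here $\subseteq_\varepsilon$ means containment after multiplying by $1-\varepsilon$ the variables being maximized (for Vertex Cover, those of the complementary independent set). The constant $C$ is independent of $k$ and $n$. We assume nothing about the instance beyond bounds on the degree, arity and alphabet size. For the operator $N_0$, which omits the symmetry condition, local integrality alone suffices.

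There are two consequences. The first is that a linear program of size $2^{O(k)}n$ matches $k$ rounds up to a factor $1-\varepsilon$, so polynomial size is enough to match $O(\log n)$ rounds. Guruswami and Sinop [GS12] obtain a similar saving for particular rounding algorithms that read only part of a semidefinite solution. Our statement concerns the relaxation itself.

The second is that the linear round lower bound of [STT07] extends to every Max CSP and every gap of its basic LP, written with inequalities as in their Max Cut relaxation. The best general bound we know of is $\Omega(\log n/\log\log n)$ rounds, proved by Ghosh and Tulsiani [GT18] for the stronger Sherali–Adams hierarchy.

### Local versus Global Relaxations

The Sherali–Adams hierarchy behaves differently. It keeps the Max Cut gap $\frac12+\varepsilon$ for $n^{\Omega_\varepsilon(1)}$ rounds [CMM09], but for every $\alpha>0$ it beats $\frac12$ by a constant within $n^\alpha$ rounds, as shown by Hopkins, Schramm and Trevisan [HST20] following O'Donnell and Schramm [OS19]. By our theorem, such a late gain over both the local constraints and the constant levels cannot occur for LS on any bounded-degree instance.

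Dey, Molinaro and Wang [DMW15] study how well inequalities of small support approximate general polytopes. Au and Tunçel [AT09] give seven-vertex graphs on which the iterates of $N$ and $N_0$ differ. We do not know of an earlier result that bounds the strength of all levels of LS by local constraints, instance by instance.

From [STT07] we take the induction over *canonical* solutions, which are integral on a growing set, and the idea of cutting off the effect of conditioning at a constant distance. Cutting at a random radius is a standard device related to region growing [LR99]. Deleting each vertex with small probability so as to leave small components is the notion of fractional fragility [Dvo16]. Our new ingredient is an online version of such a decomposition that exists in every bounded-degree graph, including expanders.

## 2 The Lovász–Schrijver Hierarchy

We use the probabilistic form of the definition. All random objects have finite support.

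Let $P\subseteq[0,1]^n$ be a polytope. A point $y$ belongs to $N_0(P)$ if for every variable $i$ there is a random point $\xi^{(i)}\in P$ with

$$\xi^{(i)}_i\in\{0,1\}\qquad\text{and}\qquad \mathbf E\,\xi^{(i)}=y .$$

It belongs to $N(P)$ if these points can be chosen so that the *protection matrix*

$$Y_{ij}=\mathbf E\big[\xi^{(i)}_i\xi^{(i)}_j\big]$$

is symmetric. This is the usual definition, since the rows $\mathbf Y_i$ and $\mathbf Y_0-\mathbf Y_i$ of the homogenized matrix are $\mathbf E[\xi_i(1,\xi)]$ and $\mathbf E[(1-\xi_i)(1,\xi)]$ for $\xi=\xi^{(i)}$. The set $N_0(P)$ is the lift-and-project closure of [BCC93].

One definition covers all of our problems.

**Definition 1** *A* soft program *of degree $\Delta\ge2$ and width $b$ consists of a graph $H=(V,E)$ of maximum degree at most $\Delta$, a set of $n$ variables, and a list of inequalities $\sum_j\alpha_jx_j\le\alpha_0$. The vertices of $H$ are called* sites. *The variables are partitioned among the sites, each of which holds between $1$ and $b$ of them. Each variable is* soft *or* hard. *The* scope *of an inequality is the set of sites whose variables occur in it. We require:*

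1. *Every scope is a clique of $H$.*
2. *Soft variables have nonnegative coefficients.*
3. *An inequality whose scope has two or more sites holds at every point of $[0,1]^n$ at which its soft variables are zero.*

We write $P\subseteq[0,1]^n$ for the polytope of the program, and $x^\varepsilon$ for the vector obtained from $x$ by multiplying the soft coordinates by $1-\varepsilon$. The objectives we consider are nonnegative combinations of soft variables, to be maximized.

**Vertex Cover.** The operators commute with complementing the variables, so we may use the constraints $x_u+x_w\le1$ for the edges $uw$ of the input graph $G$. Here $H=G$ and every variable is soft. Passing from $x$ to $x^\varepsilon$ raises the cost of the cover by at most $\varepsilon n$.

**Max Cut.** The relaxation of [STT07] has constraints $x_e\le x_u+x_w$ and $x_e\le 2-x_u-x_w$ for each edge $e=uw$. Every variable is its own site, and the edge variables are soft. If $G$ has maximum degree $d$, then $\Delta=2d$.

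**Max CSP.** Let $\Sigma$ be the alphabet, with $|\Sigma|\geq 2$. Each constraint $e$ has a nonempty tuple of distinct variables and a set $\mathrm{Sat}(e)$ of satisfying assignments. We use hard variables $x_{v,a}$ for $a\in\Sigma$ and soft variables $x_{e,\alpha}$ for $\alpha\in\mathrm{Sat}(e)$, subject to

$$\sum_{a\in\Sigma}x_{v,a}=1,\qquad \sum_{\alpha\in \mathrm{Sat}(e):\ \alpha_v=a}x_{e,\alpha}\le x_{v,a}\quad(v\in e,\ a\in\Sigma).\tag{BLP}$$

The objective is the average over $e$ of $\sum_\alpha x_{e,\alpha}$, and $H$ is the variable–constraint incidence graph. The optimum equals that of the usual basic LP, because $x_{e,\cdot}$ can be completed to a distribution with marginals $x_{v,\cdot}$ by coupling the leftover masses. Since LS depends on the formulation, we stress that our statements refer to (BLP).

A *solution on* $T\subseteq V$ is a 0/1 assignment to the variables at $T$ that satisfies every inequality with scope inside $T$. Distances are always measured in $H$. The ball $\mathrm{Ball}(v,\ell)$ has at most $\Delta^{\ell+1}$ sites. We write $\Gamma(Q)$ for $Q$ together with its neighbors, and $a(Q)$ for $\sum_{u\in Q}a_u$.

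**Definition 2** *A point $x$ is in $L^K$ if, for every set $T$ of at most $K$ sites, some random solution on $T$ has mean $x|_T$.*

*A point $x$ is in $M^\ell$ if there is a symmetric matrix $X$ with the following property. For every variable $i$, with site $v$, some random solution $\sigma$ on $\mathrm{Ball}(v,\ell)$ has $\mathbf E\sigma_j=x_j$ and $\mathbf E\sigma_i\sigma_j=X_{ij}$ for all variables $j$ of the ball.*

Both sets contain all 0/1 points of $P$. Since scopes are cliques, $L^K\subseteq P$ for $K\ge\Delta+1$.

## 3 Our Results

Throughout, $0<\varepsilon<1$, $k\ge1$, and $P$ is the polytope of a soft program of degree $\Delta$ and width $b$. The first lemma is the standard direction.

**Lemma 3** *$N_0^{bK}(P)\subseteq L^K$, and $N^{t+1}(P)\subseteq M^\ell$ for $t\ge b\Delta^{\ell+1}$.*

PROOF: Apply the definition of $N_0$ to $t$ prescribed variables in turn. A coordinate that is 0 or 1 keeps its value in later steps, so a point of $N_0^t(P)$ is an average of points of $P$ that are integral on those variables. This proves the first inclusion. For the second, apply the same fact to the points $\xi^{(i)}\in N^t(P)$, and let $X$ be the protection matrix. □

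**Lemma 4** *Let $\ell=\lceil4/\varepsilon\rceil$. There is an integer $C_0=\exp\big(O(\Delta^4\varepsilon^{-2}\log(\Delta/\varepsilon))\big)$, depending only on $\Delta$ and $\varepsilon$, such that*

$$x\in L^{C_0k}\ \Longrightarrow\ x^\varepsilon\in N_0^k(P),\qquad x\in L^{C_0k}\cap M^{\ell+1}\ \Longrightarrow\ x^\varepsilon\in N^k(P).$$

**Theorem 5** *There is a constant $C=C(\Delta,b,\varepsilon)$ such that, for every soft program of degree $\Delta$ and width $b$ and every $k\ge1$:*

1. *$N^{bCk}(P)\subseteq L^{Ck}\cap N^C(P)$, and every $x\in L^{Ck}\cap N^C(P)$ satisfies $x^\varepsilon\in N^k(P)$.*
2. *$N_0^{bCk}(P)\subseteq L^{Ck}$, and every $x\in L^{Ck}$ satisfies $x^\varepsilon\in N_0^k(P)$.*

PROOF: Take $C=\max\{C_0,\ b\Delta^{\ell+2}+1\}$ and combine Lemmas 3 and 4. □

**Theorem 6** *Fix $\Delta,b,\varepsilon$. For every soft program of degree $\Delta$ and width $b$ and every $k\ge1$, there is an explicit linear programming relaxation of size $2^{O(k)}n$ whose optimum is at most $1/(1-\varepsilon)$ times the optimum over $N^k(P)$, for every nonnegative objective on the soft variables.*

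PROOF: By Lemma 4 it suffices to describe $L^K\cap M^{\ell+1}$ for $K=C_0k$. Solutions on the components of $H[T]$ combine to a solution on $T$, so only connected sets $T$ are needed. Each is the vertex set of a walk of length at most $2K$, so there are at most $n\Delta^{2K+1}$ of them. For each we introduce a distribution on its at most $2^{bK}$ solutions. The set $M^{\ell+1}$ needs $n$ distributions of constant size and $O(n)$ entries of $X$. □

For a Max CSP instance $I$, let $\mathrm{opt}(I)$ be the largest satisfiable fraction of constraints, and let $\mathrm{lp}(I)$ be the optimum of (BLP).

**Theorem 7** *Let $I_0$ be a Max CSP instance with $n_0$ variables, and let $0<\varepsilon<1$. There is $\gamma>0$ such that, for all large $n$, some instance $I$ with the same predicates and $n_0n$ variables has $\mathrm{opt}(I)\le\mathrm{opt}(I_0)+\varepsilon$, while its value after $\lfloor\gamma n\rfloor$ rounds of LS on (BLP) is at least $\mathrm{lp}(I_0)-\varepsilon$.*

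For example, let $I_0$ consist of the constraints $v_1-v_2=a$ for all $a$ in a cyclic group $\Sigma$. We obtain Unique Games instances of optimum at most $1/|\Sigma|+\varepsilon$ whose value is at least $1-\varepsilon$ after linearly many rounds.

Finally, the term $N^C(P)$ cannot be removed from Theorem 5.

**Proposition 8** *There is a $\Delta$ such that, for every $K$, some soft program of degree $\Delta$ and width 1 has a point in $L^K$ with all soft coordinates equal to 1, while the soft coordinates of every point of $N^6(P)$ average at most $3/4$.*

Sections 5 to 7 prove Lemma 4. Theorem 7 is derived in Section 8, and Proposition 8 is proved in Appendix B.

## 4 Overview of the Proof

Let $x$ be locally integral, and suppose we must make a variable at site $v$ integral. We choose a small set $B\ni v$, replace $x$ on $B$ by a random solution with the same mean, and zero the soft variables along the boundary of $B$. This detaches $B$. On the remaining sites we still have a locally integral point, so we can repeat. The process proves that $x^\varepsilon$ survives $k$ rounds if, whichever sites are requested, each site has probability only about $\varepsilon$ of ever lying on a boundary.

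For one request, a ball of random radius at most $O(1/\varepsilon)$ will do. With many requests, an adversary can put the same site at risk again and again. We can protect that site by detaching it early, but this endangers others. In [STT07] the corresponding cascade stops because the graph has very few cycles. In a general graph no such count is available.

We therefore work in the dual. There the adversary holds a weight vector $a$ on the sites, and we pay the weight of our boundaries. If all weights are small, a request is cheap. The difficulty is that the adversary may split $a$ into an average of concentrated vectors and make a different request in each. So we need a *concave* function of $a$ that pays for detaching all heavy sites.

We start from a function $W$ that is not concave, and minimize over all ways of detaching small sets. At a minimizer no further detachment is profitable, which means that sets of heavy sites expand. Cheeger's inequality turns this expansion into the statement that the Hessian of $W$ is negative semidefinite there. It follows that the minimum is concave.

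It remains to make the protection matrix symmetric, although the sets $B$ chosen for different requests are unrelated. Inside $B$ we cut a second time, at a random constant distance from $v$, and sample the two sides independently. The covariance between $v$ and another site then depends only on their distance and on the matrix $X$ of Definition 2. This is why a constant number of rounds suffices as a hypothesis.

## 5 A Concave Potential

In this section and the next, $H=(V,E)$ is any graph of maximum degree at most $\Delta$.

**Definition 9** *An $m$-cut of $U\subseteq V$ is a partition $(B,Z,U')$ of $U$, with parts possibly empty, such that no edge joins $B$ to $U'$ and every component of $H[B]$ has at most $m$ vertices.*

Fix $0<\eta\le1$ and an integer $m\ge1$, and put

$$\delta=\frac{\eta^2}{32\Delta^2},\qquad \Lambda=\eta^{-1/\delta},\qquad F(t)=\eta\big[(1+t)^{1+\delta}-1+\ln(1+t)\big].$$

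For $t\ge0$ we have $F(t)\ge\eta t$ and $F(t)\ge\eta t^{1+\delta}$. From

$$F''(t)=\eta\big[\delta(1+\delta)(1+t)^{\delta-1}-(1+t)^{-2}\big]$$

and $\delta\le1/128$, we get $F''(t)\le0$ for $0\le t\le1$, and

$$t^2F''(t)\le\eta\Big[2\delta(1+t)^{1+\delta}-\frac14\Big]\le2\delta F(t)-\frac\eta8\qquad(t\ge1).\tag{1}$$

On the domain $D=\{a\in\mathbb R_{\ge0}^V: a(V)\le m\}$ define

$$W_U(a)=\sum_{u\in U}F(a_u)+\frac\eta\Delta\sum_{uw\in E(U)}\sqrt{a_ua_w},\qquad \Phi_U(a)=\min_{(B,Z,U')}\big[a(Z)+W_{U'}(a)\big].$$

Here $E(U)$ is the set of edges inside $U$, and the minimum is over the $m$-cuts of $U$. We call the bracket the *cost* of the cut. The function $\Phi_U$ is continuous and depends only on $a|_U$. The cut $(\emptyset,\emptyset,U)$ shows that $0\le\Phi_U\le W_U$, and in particular $\Phi_U(0)=0$.

**Claim 10** *Let $(B,Z,U')$ have minimum cost at $a\in D$, and let $A=\{u\in U':a_u\ge1\}$. Then $a_u\le\Lambda$ for all $u\in U'$, and every $R\subseteq A$ satisfies*

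$$\sum_{u\in R}F(a_u)\le\sum_{uw\in E:\ u\in R,\ w\in U'\setminus R}\min(a_u,a_w).\tag{2}$$

PROOF: Moving $u$ from $U'$ to $Z$ raises the cost by at most $a_u-F(a_u)$. Hence $\eta a_u^{1+\delta}\le F(a_u)\le a_u$, which gives $a_u\le\Lambda$.

Let $Z_1$ consist of a lighter endpoint of each edge in (2). Consider

$$\big(B\cup(R\setminus Z_1),\ \ Z\cup Z_1,\ \ U'\setminus(R\cup Z_1)\big).$$

No edge joins its first and third parts. No edge joins $B$ to $R$, and $|R|\le a(V)\le m$, so this is an $m$-cut. The term $a(Z)$ has grown by at most the right side of (2), and the term $W_{U'}(a)$ has fallen by at least the left side. Minimality gives (2). □

**Claim 11** *Suppose in addition that all coordinates of $a$ are positive. Then the Hessian of $W_{U'}$ at $a$ is negative semidefinite.*

PROOF: Write a direction as $(a_uz_u)_{u}$. The second derivative in this direction is

$$W''=\sum_{u\in U'}a_u^2F''(a_u)z_u^2-\frac{\eta}{4\Delta}\sum_{uw\in E(U')}\sqrt{a_ua_w}\,(z_u-z_w)^2 .$$

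Put

$$\mathcal F=\sum_{u\in A}F(a_u)z_u^2,\qquad \mathcal G=\sum_{u\in A}z_u^2,\qquad \mathcal E=\sum_{uw\in E(A)}\min(a_u,a_w)(z_u-z_w)^2 .$$

Vertices outside $A$ contribute nonpositive terms, so (1) gives

$$W''\le2\delta\mathcal F-\frac\eta8\,\mathcal G-\frac{\eta}{4\Delta}\,\mathcal E.\tag{3}$$

We bound $\mathcal F$ by the level set argument from the proof of Cheeger's inequality (see [Dod84, SJ89]). Apply (2) to $R=\{u\in A:z_u^2>t\}$ and integrate over $t>0$. An edge from $A$ to $U'\setminus A$ has $\min(a_u,a_w)<1$, so

$$\mathcal F\le\Delta\mathcal G+\sum_{uw\in E(A)}\min(a_u,a_w)\,|z_u^2-z_w^2| .$$

By the inequality of arithmetic and geometric means,

$$|z_u^2-z_w^2|\le\frac\Delta\eta(z_u-z_w)^2+\frac{\eta}{2\Delta}(z_u^2+z_w^2).$$

Using the degree bound and $\eta a_u\le F(a_u)$, we get $\mathcal F\le\Delta\mathcal G+\frac\Delta\eta\mathcal E+\frac12\mathcal F$. Therefore

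$$2\delta\mathcal F\le4\delta\Delta\,\mathcal G+\frac{4\delta\Delta}{\eta}\,\mathcal E=\frac{\eta^2}{8\Delta}\,\mathcal G+\frac{\eta}{8\Delta}\,\mathcal E,$$

and (3) yields $W''\le0$. □

**Lemma 12** *For every $U$, the function $\Phi_U$ is concave on $D$.*

PROOF: By continuity it is enough to consider a segment $a(\tau)$, $0\le\tau\le1$, whose endpoints have positive coordinates. Let $\varphi(\tau)=\Phi_U(a(\tau))$, and let $\psi$ be the affine function that agrees with $\varphi$ at 0 and 1.

Suppose that $\varphi<\psi$ somewhere. For small $\mu>0$, the function $\varphi-\psi+\mu\tau(1-\tau)$ then attains its minimum at an interior point $\tau_0$. Fix a cut of minimum cost at $a(\tau_0)$, and let $f(\tau)$ be its cost at $a(\tau)$. We have $f\ge\varphi$, with equality at $\tau_0$. So the smooth function $f-\psi+\mu\tau(1-\tau)$ also has a minimum at $\tau_0$. By Claim 11 its second derivative there is at most $-2\mu$, a contradiction. □

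Since $\Phi_U(0)=0$, concavity gives

$$\theta\,\Phi_U(a)\le\Phi_U(\theta a)\qquad(a\in D,\ 0\le\theta\le1).\tag{4}$$

Letting $\theta\to0$, we obtain for every $a\in D$

$$\Phi_V(a)\le\lim_{\theta\to0}\frac{W_V(\theta a)}\theta\le\Big(\eta(2+\delta)+\frac\eta2\Big)a(V)\le3\eta\,a(V).\tag{5}$$

## 6 Cutting a Graph Online

In the next lemma $U$ is the set of sites not yet detached, and $r$ is the number of requests still to come. A vector $s\in S_r(U)$ is a budget for the probability that each site is placed in a set $Z$ in the future. Vectors indexed by a subset of $V$ are extended by zero.

**Lemma 13** *Let $0<\eta\le1$ and let $k,q\ge1$ be integers. There are an integer $K$ with $q\le K\le kq^2\exp\big(O(\Delta^2\eta^{-2}\log(2/\eta))\big)$ and, for every $U\subseteq V$, sets $S_k(U)\subseteq\dots\subseteq S_0(U)\subseteq\mathbb R^U_{\ge0}$ with the following properties.*

1. *The constant vector $4\eta$ belongs to $S_k(V)$.*
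2. *Let $1\le r\le k$, let $s\in S_r(U)$, and let $Q\subseteq U$ with $1\le|Q|\le q$. There is a random $K$-cut $(B,Z,U')$ of $U$, together with a random $s'\in S_{r-1}(U')$, such that $Q\subseteq B$ always and*
$$\Pr[u\in Z]+\mathbf E\,s'_u\le s_u\qquad\text{for all }u\in U.$$

PROOF: Set

$$\lambda=\Delta q\Lambda+2,\qquad m=\lceil k\lambda/\eta\rceil,\qquad K=q+\Delta qm,$$

and use the potential of Section 5 with this $m$. Let $D_U=\{a\in\mathbb R^U_{\ge0}:a(U)=m\}$, and define

$$S_r(U)=\{s\in\mathbb R_{\ge0}^U:\ s\cdot a\ge\Phi_U(a)+r\lambda\ \text{ for all }a\in D_U\}.$$

These sets are nonempty and nested. Part 1 follows from (5) and $k\lambda\le\eta m$.

We first show that, for all $U$, $r$ and $a\in D$,

$$\text{some } s\in S_r(U)\text{ satisfies }\ s\cdot a\le\Phi_U(a)+r\lambda+1.\tag{6}$$

This is trivial if $a(U)=0$. Otherwise write $a|_U=\theta\hat a$ with $\hat a\in D_U$ and $0<\theta\le1$. A continuous concave function on $D_U$ is the infimum of its affine majorants, and every affine function on $D_U$ has the form $a\mapsto s\cdot a$. A majorant of a nonnegative function has $s\ge0$. By Lemma 12, therefore, some $s\in S_r(U)$ has $s\cdot\hat a\le\Phi_U(\hat a)+r\lambda+1$. Multiplying by $\theta$ and applying (4) proves (6).

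For part 2, let $\mathcal C\subseteq\mathbb R^U$ be the convex hull of the vectors $\mathbf 1_Z+s'+w$, where $(B,Z,U')$ is a $K$-cut of $U$ with $Q\subseteq B$, $s'\in S_{r-1}(U')$, and $w\ge0$. We must show that $s\in\mathcal C$. If not, there is $a\ne0$ with $a\cdot c\ge a\cdot s$ for all $c\in\mathcal C$. Since $\mathcal C$ is nonempty and closed upwards, $a\ge0$, and we may scale so that $a\in D_U$.

Let $(B_0,Z_0,U_0)$ be an $m$-cut of $U$ of minimum cost at $a$. Put

$$B=B_0\cup Q,\qquad U'=U_0\setminus\Gamma(Q),\qquad Z=U\setminus(B\cup U').$$

No edge joins $B$ to $U'$. A component of $H[B]$ that meets $Q$ consists of vertices of $Q$ and at most $\Delta q$ components of $H[B_0\setminus Q]$. So this is a $K$-cut.

The set $Z\setminus Z_0$ consists of at most $\Delta q$ vertices of $U_0$, each of weight at most $\Lambda$ by Claim 10. Choose $s'\in S_{r-1}(U')$ by (6). Since $\Phi_{U'}\le W_{U'}\le W_{U_0}$,

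$$\begin{aligned}a\cdot(\mathbf 1_Z+s')&\le a(Z_0)+\Delta q\Lambda+W_{U_0}(a)+(r-1)\lambda+1\\&=\Phi_U(a)+r\lambda-1\ <\ a\cdot s .\end{aligned}$$

This contradicts the choice of $a$. □

## 7 The Main Lemma

We now prove Lemma 4. Set

$$\ell=\lceil4/\varepsilon\rceil,\qquad \eta=\frac{\varepsilon}{8(\Delta+1)},\qquad q=\Delta^{\ell+3},$$

and take $K$ and the sets $S_r(U)$ from Lemma 13. Then $\Delta+1\le q\le K\le C_0k$, with $C_0$ of the size stated in Lemma 4. Fix $x\in L^K\cap M^{\ell+1}$, and let $X$ be its matrix from Definition 2. For a vector $s\ge0$ and a site $u$, put

$$\mathrm{cap}_s(u)=\Big(1-\frac2\ell\Big)\max\{0,\ 1-s(\Gamma(u))\}.$$

**Definition 14** *A vector $y$ is $r$-canonical if there are $U\subseteq V$, $s\in S_r(U)$ and factors $c_j$ such that:*

1. *The restriction of $y$ to $V\setminus U$ is a solution on $V\setminus U$.*
2. *For a variable $j$ at a site $u\in U$ we have $y_j=c_jx_j$. Here $c_j=1$ if $j$ is hard, and $0\le c_j\le\mathrm{cap}_s(u)$ if $j$ is soft.*
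3. *If an edge joins $U$ to $V\setminus U$, then $y$ is zero on the soft variables at both of its ends.*

The vector $x^\varepsilon$ is $k$-canonical, with $U=V$ and $s\equiv4\eta$, because then $\mathrm{cap}_s(u)\ge(1-\varepsilon/2)^2\ge1-\varepsilon$. So the following lemma gives the second implication of Lemma 4.

**Lemma 15** *For $0\le r\le k$, every $r$-canonical vector $y$ belongs to $N^r(P)$.*

PROOF: We use induction on $r$. For $r=0$, consider an inequality. If its scope lies in $V\setminus U$, it holds by condition 1. If its scope lies in $U$, it holds because $x\in P$ and only soft variables have been lowered. Otherwise its scope is a clique that meets both sets. Then all its soft variables vanish by condition 3, and it holds by Definition 1.

Let $r\ge1$. For every variable $i$ we construct a random $(r-1)$-canonical vector $\xi=\xi^{(i)}$ with $\xi_i\in\{0,1\}$ and $\mathbf E\xi=y$. We then check symmetry.

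If the site of $i$ is outside $U$, take $\xi=y$. This is $(r-1)$-canonical because $S_r(U)\subseteq S_{r-1}(U)$.

Suppose that $i$ is at $v\in U$. Apply Lemma 13 with $Q=U\cap\mathrm{Ball}(v,\ell+2)$ to obtain $(B,Z,U')$ and $s'$. Independently, choose a radius

$$\rho\ \text{ uniform in }\ \begin{cases}\{0,\dots,\ell+1\}&\text{if $i$ is hard,}\\ \{1,\dots,\ell\}&\text{if $i$ is soft.}\end{cases}$$

Let $T=U\cap\mathrm{Ball}(v,\rho)$, so that $T\subseteq Q\subseteq B$. The *pieces* are $T$, the components of $H[B\setminus T]$, and the single sites of $Z$. Each has at most $K$ sites. The pieces, together with $U'$ and $V\setminus U$, partition $V$ into *parts*.

Call $u\in U$ *exposed* if $u\in\Gamma(Z)$ or $\mathrm{dist}(u,v)\in\{\rho,\rho+1\}$. An edge inside $U$ between different parts either has an end in $Z$ or joins $T$ to $B\setminus T$. In both cases its two ends are exposed. Define

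$$g_u=\begin{cases}0&\text{if $u$ is exposed,}\\ 1&\text{if $u\in B$ is not exposed,}\\ \mathrm{cap}_{s'}(u)&\text{if $u\in U'$ is not exposed.}\end{cases}$$

**Claim 16** *$\mathbf E\,g_u\ge\mathrm{cap}_s(u)$ for every $u\in U$.*

PROOF: Let $J=|Z\cap\Gamma(u)|+s'(\Gamma(u))$. By Lemma 13, $\mathbf EJ\le s(\Gamma(u))$.

If $u\in Q$, then $g_u$ is the product of the indicators of two independent events. The first is $\mathrm{dist}(u,v)\notin\{\rho,\rho+1\}$, which has probability at least $1-2/\ell$. The second is $Z\cap\Gamma(u)=\emptyset$, which has probability at least $1-\mathbf EJ$.

If $u\notin Q$, then $\mathrm{dist}(u,v)>\rho+1$, so $u$ is exposed only when $J\ge1$. Hence $g_u\ge(1-2/\ell)(1-J)$ in every outcome.

In both cases the claim follows, since also $g_u\ge0$. □

For a hard variable $j$ in $U$, put $c'_j=1$. For a soft variable $j$ at $u\in U$, put $c'_j=c_jg_u/\mathbf Eg_u$, with $c'_j=0$ if $c_j=0$. Then $\mathbf Ec'_j=c_j$, and Claim 16 gives $0\le c'_j\le g_u\le 1$ for soft $j$.

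Given the cut, $s'$ and $\rho$, sample independently on each piece a solution with mean $x$, and call the combined assignment $\sigma$. This is possible because $x\in L^K$. On $T$ we use the restriction of the random solution that $M^{\ell+1}$ provides for $i$, so that $\mathbf E\sigma_i\sigma_j=X_{ij}$ for the variables $j$ in $T$. Let $\omega_j$ be independent 0/1 coins with means $c'_j$, and set

$$\xi_j=\begin{cases}y_j&\text{on }V\setminus U,\\ \omega_j\sigma_j&\text{on }B\cup Z,\\ c'_jx_j&\text{on }U'.\end{cases}$$

Then $\xi_i\in\{0,1\}$ and $\mathbf E\xi=y$.

**Claim 17** *With probability one, $\xi$ is $(r-1)$-canonical, with data $U',s',c'$.*

PROOF: The soft variables at both ends of every edge between different parts are zero. For an edge inside $U$, this holds because its ends are exposed. For an edge from $U$ to $V\setminus U$, it holds because the variables concerned have $\xi_j\ge0$ and $\mathbf E\xi_j=y_j=0$. This gives condition 3. Condition 2 holds because $c'_j\le g_u\le\mathrm{cap}_{s'}(u)$ for soft $j$ at $u\in U'$.

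For condition 1, note that $\xi$ is 0/1 outside $U'$, and consider an inequality with scope outside $U'$. If the scope lies in one part, the inequality is satisfied by $y$ or by $\sigma$, and the coins only lower soft variables. Otherwise the scope is a clique meeting two parts, so all its soft variables are zero. □

**Claim 18** *The matrix $Y_{ij}=\mathbf E[\xi^{(i)}_i\xi^{(i)}_j]$ is symmetric.*

PROOF: If $i$ or $j$ is outside $U$, then $Y_{ij}=Y_{ji}=y_iy_j$. So let $i\ne j$ be at sites $v,u\in U$, let $t=\mathrm{dist}(u,v)$, and consider the construction for $i$.

If $t\le\ell+1$, then $\Gamma(u)\cap U\subseteq Q\subseteq B$, so $g_u$ is the indicator of $\rho\notin\{t-1,t\}$. In particular $g_v=1$ when $i$ is soft, since then $\rho\ge1$. Thus $c'_i=c_i$ always.

Given the cut, $s'$ and $\rho$, the mean of $\xi_i\xi_j$ is $c_ic'_jX_{ij}$ if $\rho\ge t$, and $c_ic'_jx_ix_j$ otherwise. Hence

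$$Y_{ij}=y_iy_j+c_ic_j\,\kappa_{ij}\,(X_{ij}-x_ix_j),$$

where $\kappa_{ij}=0$ for $t>\ell+1$, and otherwise

$$\kappa_{ij}=\begin{cases}\Pr[\rho\ge t]&\text{if $j$ is hard,}\\ \Pr\big[\rho>t\ \big|\ \rho\notin\{t-1,t\}\big]&\text{if $j$ is soft.}\end{cases}$$

If $i$ and $j$ are both hard or both soft, then $\kappa_{ij}=\kappa_{ji}$. Suppose that $i$ is hard and $j$ is soft. For $t=0$ both numbers are 1. For $1\le t\le\ell+1$, the conditioning in $\kappa_{ij}$ leaves $\ell$ values in $\{0,\dots,\ell+1\}$, of which $\ell+1-t$ exceed $t$. In $\kappa_{ji}$ the radius has $\ell$ possible values $1,\dots,\ell$, of which $\ell+1-t$ are at least $t$. So both numbers equal $(\ell+1-t)/\ell$. □

By Claim 17 and the inductive hypothesis, every $\xi^{(i)}$ lies in $N^{r-1}(P)$. By Claim 18, $y\in N^r(P)$. This proves Lemma 15. □

The matrix $X$ was needed only for Claim 18. If we know only that $x\in L^K$, we sample on $T$ any random solution with mean $x$, and the same induction gives $y\in N_0^r(P)$. This completes the proof of Lemma 4.

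## 8 Lower Bounds for Max CSP

We use the standard random blow-up of a gap instance, as in [GT18]. A proof of the version we need is in Appendix A.

**Lemma 19** *For every instance $I_0$ with $n_0$ variables and every $0<\zeta<1$ there is a $d$ with the following property. For all $g$ and $\nu>0$ there is $\gamma_0>0$ such that, for all large $n$, some instance $I$ with the same predicates and $n_0n$ variables satisfies:*

1. *$\mathrm{opt}(I)\le\mathrm{opt}(I_0)+\zeta$ and $\mathrm{lp}(I)\ge\mathrm{lp}(I_0)-\zeta$.*
2. *Its incidence graph $H$ has maximum degree at most $d$ and girth at least $g$.*
3. *Every set $S$ of at most $\gamma_0n$ sites has $|E(S)|\le(1+\nu)|S|$.*

We also use Edmonds' description of the forest polytope [Edm71]: a nonnegative vector $f$ on the edges of a graph is an average of indicator vectors of forests if and only if $f(E(S))\le|S|-1$ for every nonempty vertex set $S$.

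PROOF (of Theorem 7): Let $p$ be the largest arity in $I_0$. Put $\zeta=\varepsilon/3$, $\ell=\lceil4/\zeta\rceil$, $\nu=\zeta/(2p)$ and $g=\max\{2\ell+4,\lceil1/\nu\rceil\}$. Take $I$ from Lemma 19, and let $x$ be optimal for its program (BLP).

Every feasible point $y$ of (BLP) defines a distribution on every forest in $H$, as follows. A variable $v$ has a state in $\Sigma$, with law $y_{v,\cdot}$. A constraint $e$ has a state in $\mathrm{Sat}(e)\cup\{\bot\}$, equal to $\alpha$ with probability $y_{e,\alpha}$. By (BLP), for every edge $ev$ we can fix a coupling of the two laws in which state $\alpha\ne\bot$ at $e$ forces state $\alpha_v$ at $v$. On each tree of the forest, sample a root from its law and propagate along the edges using these couplings. The indicators of the states have mean $y$ and satisfy the inequalities belonging to the edges of the forest.

*The point $x^\zeta$ is in $M^{\ell+1}$.* It is feasible, and balls of radius $\ell+1$ induce trees, so we may use the distribution above on each ball. The joint law of the center and another site of the ball is determined by the couplings on the unique shortest path between them. It is the same whichever of the two is the center. This gives a symmetric matrix $X$.

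*The point $x^\zeta$ is in $L^{\lfloor\gamma_0n\rfloor}$.* Let $|T|\le\gamma_0n$ and $\emptyset\ne S\subseteq T$. If $|S|<g$, then $|E(S)|\le|S|-1$. Otherwise

$$(1-2\nu)|E(S)|\le(1-2\nu)(1+\nu)|S|\le(1-\nu)|S|\le|S|-1 .$$

By Edmonds' theorem there is a random forest on $T$ that contains each edge of $H[T]$ with probability $1-2\nu$. Sample states on this forest using $x$. Then reset to $\bot$ every constraint that is incident to an edge of $H[T]$ outside the forest. The result is a solution on $T$.

A constraint is reset with probability at most $2\nu p=\zeta$. This event is independent of its sampled state, whose law is the same for every forest. With further independent resets we make the probability exactly $\zeta$, and the mean is then $x^\zeta|_T$.

Lemma 4, applied with $\zeta$ in place of $\varepsilon$, shows that $(x^\zeta)^\zeta$ survives $\lfloor\gamma_0n/C_0\rfloor$ rounds. Its value is at least $\mathrm{lp}(I)-2\zeta\ge\mathrm{lp}(I_0)-\varepsilon$. □

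The same argument recovers the two gaps of [STT07] on their graphs. One uses a random proper 2-coloring of each tree, and zeroes the soft variables at the edges missing from the forest.

## A Proof of Lemma 19

Let $\zeta_1=\zeta/3$, let $p$ be the largest arity, and let $h=\lceil n_0\ln|\Sigma|/\zeta_1^2\rceil$. Make $n$ copies of each variable of $I_0$. Draw $hn$ constraints independently, each by choosing a uniform constraint of $I_0$ and an independent uniform copy of each of its variables.

A fixed assignment satisfies a random constraint with probability at most $\mathrm{opt}(I_0)$. By Hoeffding's inequality and a union bound, the optimum exceeds $\mathrm{opt}(I_0)+\zeta_1$ with probability at most $|\Sigma|^{n_0n}e^{-2\zeta_1^2hn}=o(1)$. Copying an optimal LP solution of $I_0$ gives a feasible point, whose value is at least $\mathrm{lp}(I_0)-\zeta_1$ with probability $1-o(1)$.

Let $d=\lceil4ph/\zeta_1\rceil$. A variable of a given constraint lies in at most $h$ other constraints in expectation. So the expected fraction of constraints that contain a variable of degree above $d$ is at most $ph/d$. With probability at least $3/4$, this fraction is at most $\zeta_1$.

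The incidence graph has $n_1=(n_0+h)n$ sites, and any $j$ prescribed edges are all present with probability at most $n^{-j}$. Hence the expected number of cycles of length below $g$ is $O(1)$. For $t\le n/2$, the probability that some $t$ sites span at least $j=\lceil(1+\nu)t\rceil$ edges is at most

$$\binom{n_1}t\binom{\binom t2}{j}n^{-j}\le\Big(\frac{en_1}t\Big)^t\Big(\frac{et}{2n}\Big)^{(1+\nu)t}=\big(A\,(t/n)^\nu\big)^t,$$

where $A$ is independent of $n$ and $t$. Choose $\gamma_0\le1/2$ with $A\gamma_0^\nu\le1/2$. For $t\le\gamma_0n$ the bound is at most $2^{-t}$, and for fixed $t$ it tends to zero. So its sum over $1\le t\le\gamma_0n$ is $o(1)$.

Delete the constraints that contain a variable of degree above $d$, and one constraint from each cycle of length below $g$. With positive probability all the estimates above hold and the deleted fraction is at most $2\zeta_1$. The deletion then changes the value of any assignment or LP solution by at most $2\zeta_1$. □

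## B Proof of Proposition 8

Let $G$ be a cubic bipartite graph of girth greater than $K$, for example the bipartite double cover of a cubic graph of large girth [ES63]. For each vertex $v$ create a hard variable $h_v$ and a soft variable $z_v$, each its own site. We require that, if $z_v=1$, the number of neighbors $w$ with $h_w\ne h_v$ is exactly 1 when $v$ is on the left and exactly 2 when $v$ is on the right.

To express this, for every forbidden 0/1 pattern $\pi$ on $v$ and its three neighbors we write $z_v\le\sum_u|h_u-\pi_u|$, which is linear on the unit cube. Joining sites that share an inequality gives a soft program whose degree is bounded by an absolute constant.

The point $h\equiv\frac12$, $z\equiv1$ belongs to $L^K$. Indeed, let $T$ have at most $K$ sites. The vertices whose hard variables lie in $T$ induce a forest in $G$. Working down from the roots, label its edges "equal" or "different" so that each vertex with three neighbors in the forest has the required count. This is possible for either label on the parent edge. Give each root a uniform bit, propagate according to the labels, and set all soft variables to 1.

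Now let $(\bar h,\bar z)\in N^6(P)$, with protection matrix $Y$. As in Lemma 3, the row of $h_v$ gives a random solution on the five variables $z_v$, $h_v$ and $h_w$ for $w\sim v$. It has the prescribed means, and $\mathbf Eh_vh_w=Y_{h_v,h_w}$. In this solution

$$\Pr[h_v\ne h_w]=p_{vw}:=\bar h_v+\bar h_w-2Y_{h_v,h_w},$$

and symmetry of $Y$ gives $p_{vw}=p_{wv}$. A left vertex has $\sum_{w\sim v}p_{vw}\le3-2\bar z_v$, and a right vertex has $\sum_{w\sim v}p_{vw}\ge2\bar z_v$. Summing over each side gives

$$\sum_{v\text{ right}}2\bar z_v\le\sum_{v\text{ left}}(3-2\bar z_v).$$

The two sides have the same number of vertices, so the average of $\bar z$ is at most $3/4$. □

## References

[ABLT06] S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2:19–51, 2006.

[AT09] Y.-H. Au and L. Tunçel. On the polyhedral lift-and-project methods and the fractional stable set polytope. *Discrete Optimization*, 6:206–213, 2009.

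[BCC93] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming*, 58:295–324, 1993.

[CMM09] M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *STOC*, 2009.

[DMW15] S. S. Dey, M. Molinaro, and Q. Wang. Approximating polyhedra with sparse inequalities. *Mathematical Programming*, 154:329–352, 2015.

[Dod84] J. Dodziuk. Difference equations, isoperimetric inequality and transience of certain random walks. *Transactions of the AMS*, 284:787–794, 1984.

[Dvo16] Z. Dvořák. Sublinear separators, fragility and subexponential expansion. *European Journal of Combinatorics*, 52:103–119, 2016.

[Edm71] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1:127–136, 1971.

[ES63] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle-Wittenberg, Math.-Natur. Reihe*, 12, 1963.

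[FK07] W. Fernandez de la Vega and C. Kenyon-Mathieu. Linear programming relaxations of Maxcut. In *SODA*, 2007.

[GS12] V. Guruswami and A. K. Sinop. Faster SDP hierarchy solvers for local rounding algorithms. In *FOCS*, 2012. arXiv:1207.4372.

[GT18] M. Ghosh and M. Tulsiani. From weak to strong LP gaps for all CSPs. arXiv:1608.00497. Journal version in *Theory of Computing*, 14, 2018.

[HST20] S. B. Hopkins, T. Schramm, and L. Trevisan. Subexponential LPs approximate Max-Cut. In *FOCS*, 2020. arXiv:1911.10304.

[LR99] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46:787–832, 1999.

[LS91] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1:166–190, 1991.

[OS19] R. O'Donnell and T. Schramm. Sherali–Adams strikes back. In *CCC*, 2019.

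[SJ89] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82:93–133, 1989.

[STT07] G. Schoenebeck, L. Trevisan, and M. Tulsiani. Tight integrality gaps for Lovász–Schrijver LP relaxations of Vertex Cover and Max Cut. In *STOC*, 2007. ECCC TR06-132.
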